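# Frequency Restoration and SoC Balancing with Drifting Clocks in Lossless AC Microgrids: A Communication Threshold and a Rating Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when battery energy storage systems (BESSs) must communicate in order to hold the frequency within $\epsilon$ of its nominal value and balance their states of charge (SoC). The network is lossless, with sinusoidal power flows, moderate angles at rated power and a BESS at every bus. Loads are arbitrary bounded signals, and each inverter clock adds an arbitrarily varying frequency error of at most $\eta$. Agents measure their own power and SoC and share a switching schedule.

On every connected network with sufficiently light loads there are three regimes. For $\epsilon\le2\eta$ no controller works. For $2\eta<\epsilon\le3\eta$ communication is necessary and sufficient, and the order of the best event interval is found. For $\epsilon>3\eta$ a controller without messages reaches, in fixed time, the best order of imbalance that such controllers can attain.

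Clock errors also limit scalability. On a uniform feeder with $n$ buses, the least ratio of inverter rating to load bound is $\Theta(1+\ln n/\ln(\epsilon/\eta))$, provided $\epsilon/\eta$ exceeds a large constant times $\ln^3n$. The lower bound covers centralized control, and a staircase droop law attains it without communication.

## I. Introduction

In an islanded microgrid, droop control synchronizes the inverters and shares the load at the price of a frequency offset [2]. Secondary control must remove that offset and keep the SoC of the BESSs together. Yu, Lu, Lai and Chai [1] address both tasks with an event-triggered consensus protocol. They aim at few messages and a settling time independent of the initial state. This raises a more basic question: how much communication do the two tasks require?

A known obstacle to removing the messages is that each inverter generates its frequency from its own clock [3]. Decentralized integral control has no synchronous solution under unequal biases [4]. Leaky integrators recover robustness and hold the frequency in a band, but leave a power sharing error [5], which the SoC integrates. Drift-robust sharing has been obtained with a communication network [6].

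Many communication-free schemes also exist [7]. They include SoC-based droop [8] and signalling through the power lines [9], [10]. Scalability limits are known for linear distributed integral control with noisy measurements [11]. These works study particular controller classes. To our knowledge, none gives a necessary and sufficient condition over all causal controllers.

For the model of Section II, the contributions are as follows.

1) For sufficiently light loads, the problem is solvable without communication if and only if $\epsilon>3\eta$. On a fixed network with load bound $\rho$, the best imbalance without communication has order $\rho^2/(\epsilon-3\eta)$, and it is reached in fixed time (Theorem 1).

2) With communication, and again for light loads, the threshold is $2\eta$. Between the thresholds, the best worst-case event interval for an imbalance $\delta$ has order $\delta/\rho$, if $\delta$ is not too small (Theorem 2).

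3) On a uniform feeder, every controller that measures powers and SoC needs ratings of order $\rho\ln n/\ln(\epsilon/\eta)$. When $\epsilon/\eta$ exceeds a large multiple of $\ln^3 n$, a communication-free law matches this order. Its guarantee extends to arbitrary networks (Theorems 3 and 4, Corollary 1).

Several ideas are borrowed. The lower bounds use indistinguishable executions, as in clock synchronization. The induction over scales in Theorem 4 follows Fan and Lynch [12] and Lenzen, Locher and Wattenhofer [13], whose local skew law has the same logarithmic form. Their nodes estimate the offset to each neighbor, whereas an inverter sees only one sum of line flows, corrupted by its load. We also use the zooming of [14], sup-convolutions [15] and the Kuramoto mean field.

Section II formulates the problem. Section III presents the control laws and proofs. Section IV compares them with two standard schemes, and Section V concludes.

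## II. Preliminaries

### A. Notation and Algebraic Graph Theory

For $x\in\mathbb R^n$, let $\|x\|=\max_i|x_i|$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The all-ones vector is $\mathbf 1$ and the $j$th unit vector is $\mathbf 1_j$. Scalar functions act componentwise, and $\operatorname{sat}$ clips to $[-1,1]$. Differential relations hold almost everywhere. In this sense, a maximum or minimum of finitely many absolutely continuous functions has the derivative of any function attaining it.

The network is a connected undirected graph with $n\ge2$ buses, line weights $b_{ij}>0$ and weighted Laplacian $L$. Bus $i$ has energy capacity $C_i>0$. Put $\alpha_i=C_i/\sum_kC_k$, $\bar x=\sum_i\alpha_ix_i$ and $\mathcal L=\operatorname{diag}(C_i)^{-1}L$. Define
$$\Lambda=\max_i\mathcal L_{ii},\qquad \Gamma=\max\{\operatorname{osc}x:\|\mathcal Lx\|\le1\},\qquad\chi=\Lambda\Gamma .$$
Then
$$1\le\chi\le n^3\,\frac{b_{\max}C_{\max}}{b_{\min}C_{\min}}.\tag{1}$$
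The lower bound follows by taking $x=\mathbf 1_j/\Lambda$. For the upper bound, sum $Lx$ over a superlevel set of $x$. If $\|\mathcal Lx\|\le1$, this gives $b_{ij}|x_i-x_j|\le\sum_kC_k$ on every line.

### B. Dynamic Modeling with Drifting Clocks

We use the lossless, constant-voltage model of [1], [2], with a BESS and a local net load at every bus. Powers at bus $i$ are divided by $C_i$. The phase $\varphi_i$ in the nominal rotating frame, the discharging power $p_i$ and the SoC $s_i$ satisfy
$$\dot\varphi_i=u_i+e_i,\qquad p_i=d_i+f_i(\varphi),\qquad\dot s_i=-p_i,\tag{2}$$
$$f_i(\varphi)=\frac1{C_i}\sum_jb_{ij}\sin(\varphi_i-\varphi_j).$$
Here $u_i$ is the commanded frequency deviation, which a droop controller sets through its power reference. The net load $d_i$ and the clock-induced error $e_i$ are unknown measurable signals with $|d_i|\le\rho$ and $|e_i|\le\eta$. As in [4], [5], the error is additive. Initially $\varphi(0)=0$, and $s(0)\in[0,1]^n$ is arbitrary.

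Clearly $\bar f=0$, and
$$\|f(x)-f(y)\|\le\Lambda\operatorname{osc}(x-y),\qquad\|f(x)-\mathcal Lx\|\le\Lambda(\operatorname{osc}x)^3/6.\tag{3}$$
Monotonicity of the sine gives the following property.

**(M)** If $\operatorname{osc}x,\operatorname{osc}y\le\pi/2$ and $x-y$ is minimal at $i$, then $f_i(x)\le f_i(y)$.

### C. Fixed-Time Frequency Restoration and SoC Balancing

Frequency restoration means $|\dot\varphi_i|\le\epsilon$ whatever the present value of $e_i$. Commands are therefore restricted to
$$|u_i|\le a:=\epsilon-\eta .$$
Inverter $i$ has power rating $\kappa C_i$. Throughout, we assume
$$0<\eta\le\epsilon,\qquad0<\rho\le\kappa\le1/(4\Gamma).\tag{4}$$
The last inequality says that the lines carry rated power at moderate angles.

A *controller* gives each agent a deterministic causal rule. The rule computes $u_i$ and any outgoing messages from the time $t$, the history of $(p_i,s_i)$ and the messages received. It may have memory and use the network data. Messages are unrestricted, so centralized control is included. A controller is *communication-free* if it never sends a message.

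Closed loops are assumed well posed, also when one agent is muted and its phase is frozen from some time on. This holds for the laws below and for all rules with a positive sampling period or delay. A *run* is a closed-loop solution for admissible $d$, $e$ and $s(0)$.

***Definition 1:*** A controller is *safe* if $\|p(t)\|\le\kappa$ in every run. It *solves the problem* with accuracy $\delta<\infty$ and settling time $T_f<\infty$ if it is safe and every run satisfies $\operatorname{osc}s(t)\le\delta$ for $t\ge T_f$.

The mean $\bar s$ is fixed by the loads alone, so no limits are imposed on $s$. Accuracy $\delta$ keeps every BESS within $\delta$ of that mean.

## III. Main Results

### A. Communication-Free Fixed-Time Control

Time is divided into *rounds* of length $\tau$. At the start $t$ of a round, agent $i$ chooses an input $v_i\in[-V,V]$. An *inner loop* with parameters $(V,\tau,\hat p)$ is a law for $u$ which guarantees, for all such choices, that $\|p\|\le\hat p$ and
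$$|s_i(t+\tau)-s_i(t)-\tau(v_i-\bar v)|\le V\tau/50.\tag{5}$$
Each agent can then estimate the network average $\bar v$ from its own SoC.

The *outer loop* works in frames of five rounds, starting at $t_k=5k\tau$. Let
$$\Delta=V\tau,\qquad M_k=\max\{1-k\Delta/4,\ \Delta\},\qquad x_i=s_i(t_k)/M_k.$$
The five inputs of agent $i$ are
$$V\cos x_i,\quad-V\cos x_i,\quad V\sin x_i,\quad-V\sin x_i,\quad-V\operatorname{sat}(B_i\cos x_i-A_i\sin x_i),\tag{6}$$
where $A_i\Delta$ and $B_i\Delta$ are its SoC increments in the first and third rounds.

Our first inner loop passes the role of slack bus from agent to agent. Each round consists of slots $j=1,\dots,n$ of lengths $\alpha_j\tau$. In slot $j$,
$$u_j=0,\qquad u_i=-a\operatorname{sat}\big((p_i+v_i)/\rho\big)\quad(i\ne j).\tag{7}$$

Two lemmas prepare the first theorem.

***Lemma 1:*** With any inner loop, (6) gives $\operatorname{osc}s(t)\le(V+5\hat p)\tau$ for all $t\ge20/V$.

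*Proof:* We show by induction that $\operatorname{osc}s(t_k)\le M_k$. This holds for $k=0$. Let $G(x)=\sum_j\alpha_j\sin(x-x_j)$.

By (5), $A_i$ and $B_i$ are within $1/50$ of $\cos x_i-\overline{\cos x}$ and $\sin x_i-\overline{\sin x}$, respectively. Hence $B_i\cos x_i-A_i\sin x_i$ is within $\sqrt2/50$ of $G(x_i)$. Saturation preserves this bound, since $|G|\le1$. The nominal increments of the first four rounds cancel, so
$$s_i(t_{k+1})=s_i(t_k)-\Delta\,G(x_i)+c+r_i,\qquad|r_i|\le\tfrac{5+\sqrt2}{50}\Delta<0.13\Delta,$$
with $c$ independent of $i$.

Since $\operatorname{osc}x\le1$, we have $0.54\le G'\le1$ on $[\min x_i,\max x_i]$. On the corresponding SoC interval, the map $\sigma\mapsto\sigma-\Delta\,G(\sigma/M_k)$ has slope in $[0,1-0.54\Delta/M_k]$. Therefore
$$\operatorname{osc}s(t_{k+1})\le M_k-0.54\Delta+0.26\Delta\le M_{k+1}.$$

The first $k$ with $M_k=\Delta$ is at most $4/\Delta$, so $t_k\le20/V$. Every later time is within $5\tau/2$ of a frame boundary at which $\operatorname{osc}s\le\Delta$. The claim follows from $\|\dot s\|\le\hat p$. ∎

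***Lemma 2:*** Let a controller solve the problem with accuracy $\delta$, and let $\theta$ satisfy
$$\rho\theta>2\delta,\qquad\Lambda(\epsilon-3\eta)\theta\le\rho/2.\tag{8}$$
For every agent $j$ and every $t_1\ge T_f$, each run on $[0,t_1)$ has a continuation in which $j$ transmits during $[t_1,t_1+\theta)$.

*Proof:* First form a reference continuation with $d=e=0$, agent $j$ muted and $\varphi_j$ frozen. Denote its signals by $\varphi^0,p^0,u^0$.

For each sign, feed the rule of agent $j$ with the power $p_j^0\pm\rho/2$, the resulting SoC and the messages of the reference continuation. Let $u_j$ be its command, and put $r=2\eta\operatorname{sat}(u_j/2\eta)$. Define
$$e_j=-r/2,\qquad e_i=r/2\quad(i\ne j),\qquad\xi(t)=\int_{t_1}^t(u_j-r),$$
$$\varphi=\varphi^0+\xi\mathbf 1_j+\Big(\tfrac12\int_{t_1}^tr\Big)\mathbf 1,\qquad d=f(\varphi^0)-f(\varphi)\pm\tfrac\rho2\mathbf 1_j.$$
Then $\|e\|\le\eta$. Since $|u_j-r|\le\max\{\epsilon-3\eta,0\}$, (3) and (8) give $\|d\|\le\rho$.

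Moreover, $\dot\varphi_j=u_j+e_j$, $\dot\varphi_i=u_i^0+e_i$ for $i\ne j$, and $p=p^0\pm\frac\rho2\mathbf 1_j$. Each agent thus has exactly the measurements from which its command was computed. So this is a true run up to the first transmission of $j$.

Suppose that $j$ is silent for both signs. At $t_1+\theta$ the two runs have the same $s_i$ for $i\ne j$, while their values of $s_j$ differ by $\rho\theta>2\delta$. One of them violates the accuracy. ∎

***Theorem 1:*** For every network there are $c_0,c_1>0$, depending only on $L$ and the $C_i$, such that the following hold under (4).

(i) If $\epsilon\le3\eta$, no communication-free controller solves the problem with any accuracy.

(ii) If $\epsilon>3\eta$, every communication-free solution has $\delta\ge\dfrac{\rho^2}{4\Lambda(\epsilon-3\eta)}$.

(iii) If $\epsilon>3\eta$ and $\rho\le c_0\kappa$, then (6) and (7), with suitable $V$ and $\tau$, solve the problem without communication, with
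$$\delta=\frac{c_1\rho^2}{\epsilon-3\eta},\qquad T_f=\frac1{40\rho}.$$

*Proof:* We first prove the lower bounds, and then analyze one slot and one round.

*Step 1:* By Lemma 2, no $\theta$ can satisfy (8) for a communication-free solution. If $\epsilon\le3\eta$, every large $\theta$ does, which proves (i). Otherwise take $\theta=\rho/(2\Lambda(\epsilon-3\eta))$ to obtain (ii).

*Step 2:* Let $w^j\ge0$ solve $(\mathcal Lw^j)_i=1$ for $i\ne j$, with $w^j_j=0$. Put $H=\max_j\|w^j\|$ and $\nu=\Lambda H\ge1$. Choose
$$V=800\nu\rho,\qquad T_0=\frac{5VH}{\epsilon-3\eta},\qquad\tau=\frac{1200\nu T_0}{\min_i\alpha_i}.$$
We work on the maximal initial time interval on which
$$\|f(\varphi)-\mathcal L\varphi\|\le\rho.\tag{9}$$
On this interval, $\|p-\mathcal L\varphi\|\le2\rho$.

In slot $j$, let $y^j$ solve $(\mathcal Ly^j)_i=-v_i$ for $i\ne j$, with $y^j_j=0$. The maximum principle gives $\|y^j\|\le VH$. Set
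$$z=\varphi-\varphi_j\mathbf 1-y^j,\qquad E=\max_i\big(|z_i|-3\rho w_i^j\big)\ge0.$$
Suppose $E>0$ is attained at $i$. Then $i\ne j$, and by symmetry we may take $z_i>0$. The vector $z-3\rho w^j$ is maximal at $i$, so $(\mathcal Lz)_i\ge3\rho$. Hence $p_i+v_i\ge\rho$ and $u_i=-a$, and
$$\dot E=u_i+e_i-e_j\le-(\epsilon-3\eta).$$

Suppose the slot starts with $\operatorname{osc}\varphi\le4VH$. Then $E\le5VH$ initially. Thus $\|z\|\le6VH$ throughout the slot, and $\|z\|\le3\rho H$ once the time $T_0$ has elapsed. In particular, the slot ends with $\operatorname{osc}\varphi\le4VH$.

By induction these bounds hold in every slot, and always
$$\operatorname{osc}\varphi\le14VH,\qquad\|p\|\le\hat p:=15\nu V.$$
Since $\rho\le c_0\kappa\le c_0/(4\Gamma)$, a small enough $c_0$ gives $\hat p\le\kappa$ and $\Lambda(14VH)^3/6<\rho$. By (3) and continuity, (9) then holds for all time.

*Step 3:* Since $\overline{\mathcal Ly^j}=0$, we have $\mathcal Ly^j=-v+(\bar v/\alpha_j)\mathbf 1_j$. Therefore
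$$\sum_j\alpha_j\mathcal Ly^j=-v+\bar v\mathbf 1.$$
In slot $j$ we also have $\|p-\mathcal Ly^j\|\le2\rho+2\Lambda\|z\|$. Integrating over a round, the left side of (5) is at most
$$8\nu\rho\tau+12\nu VnT_0\le V\tau/100+V\tau/100.$$
So (7) is an inner loop, and Lemma 1 gives (iii). ∎

***Remark 1:*** The factor three has a simple reading. One $\eta$ of the band is lost because an agent does not know its own error. If the remaining range is at most $2\eta$, the clocks can cancel everything the agent does, and the others learn nothing about its battery. Any larger range lets every agent follow any other. The cancellation uses errors that vary as fast as the commands, so for constant errors only sufficiency is claimed.

### B. Event Interval Analysis

We next determine what messages achieve below the threshold and how often they are needed.

***Theorem 2:*** The following hold on every network under (4).

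(i) If $\epsilon\le2\eta$, no controller solves the problem.

(ii) Let $2\eta<\epsilon\le3\eta$, and let a controller solve the problem with accuracy $\delta$. For each agent and each $\theta>2\delta/\rho$, there is a run in which that agent transmits in every interval $[T_f+k\theta,T_f+(k+1)\theta)$, $k\ge0$.

(iii) Let $2\eta<\epsilon\le3\eta$. There are $c_2,c_3>0$, depending only on the network and $\epsilon/\eta$, with the following property. If $\rho\le c_2\kappa$ and $\tau\ge c_3\rho/\eta$, then one broadcast per agent every $\tau$ time units suffices for $\delta=c_3\rho\tau$ and $T_f=20/\rho$.

*Proof:* In (i) we have $a\le\eta$, so $e=-u$ is admissible and freezes all phases. The load $d=\rho\mathbf 1_1$ then makes $\operatorname{osc}s$ unbounded. Part (ii) follows by applying Lemma 2 to successive intervals.

For (iii), the agents broadcast their inputs at the start of each round and apply
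$$u_i=-a\operatorname{sat}\big((p_i+v_i-\bar v)/\rho\big).$$
Take $V\ge\rho$, and work again on the interval where (9) holds. Below, $c$ denotes various constants depending only on the network and $\epsilon/\eta$.

Let $\mathcal L\varphi^*=\bar v\mathbf 1-v$, and put $z=\varphi-\varphi^*$, $y=\mathcal Lz$ and $Y=(z^TLz)^{1/2}$. If $|y_i|\ge3\rho$, then $u_i=-a\operatorname{sgn}y_i$. Hence
$$Y\dot Y=\sum_iC_iy_i\dot\varphi_i\le-(\epsilon-2\eta)\sum_iC_i|y_i|+6a\rho\sum_iC_i.$$
The quantities $Y$, $\sum_iC_i|y_i|$, $\|y\|$ and $\operatorname{osc}z$ are equivalent norms of $z$ modulo constants. So $\dot Y\le-\eta/c$ whenever $Y\ge c\rho$.

A change of inputs changes $Y$ by at most $cV$. Suppose $\tau\ge cV/\eta$. By induction over rounds, $|p_i+v_i-\bar v|$ is at most $cV$ during an initial part of each round of length $cV/\eta$, and at most $c\rho$ afterwards.

Thus (5) holds when $V$ is a large multiple of $\rho$ and $\tau$ is at least a large multiple of $V/\eta$. Also $\|p\|$ and $\operatorname{osc}\varphi$ are at most $cV$, so a small $c_2$ ensures safety and preserves (9). Lemma 1 completes the proof. ∎

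### C. Improved Strategy for Large Networks

The ratio $\kappa/\rho$ required by (7) grows rapidly with the network, because the slack bus carries the whole mismatch. We now replace (7) by a static droop curve shaped like a staircase.

Fix an integer $J\ge400$ and put
$$q=8\rho,\quad h=a/J,\quad V=J\rho,\quad\gamma=15J\rho\Gamma,\quad\tau_0=\gamma/h,\quad\tau=4J\tau_0.$$
For each integer $|j|\le J$, let $\psi(x)=jh$ when $|x-jq|\le3\rho$. Extend $\psi$ continuously, affinely between these steps and as a constant beyond the outermost ones.

In each round, let $\tilde v_i(t)$ be the symmetric triangular pulse that vanishes at both ends and has mean $v_i$. Then $|\tilde v_i|\le2J\rho$, and $\tilde v_i$ changes by at most $\rho$ in any time $\tau_0$. The inner loop is
$$u_i=-\psi(p_i+\tilde v_i).\tag{10}$$

The next lemma controls the nonlinear flows uniformly over all networks.

***Lemma 3:*** If $\operatorname{osc}x\le1$, then $\operatorname{osc}x\le\frac43\Gamma\|f(x)\|$.

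*Proof:* Let $o=\operatorname{osc}x=x_i-x_j$, and shift $x$ so that $\|x\|=o/2$. By linear programming duality and the definition of $\Gamma$, there is $g$ with $Lg=\mathbf 1_i-\mathbf 1_j$ and $\sum_kC_k|g_k|\le\Gamma$. Put
$$X=\sum_k|g_k||(Lx)_k|\ge g^TLx=o,$$
$$Q_k=\sum_lb_{kl}(x_k-x_l)^2=2x_k(Lx)_k-(Lx^2)_k.$$
Componentwise, $L|g|\le|Lg|=\mathbf 1_i+\mathbf 1_j$. Hence
$$\sum_k|g_k|Q_k\le oX+(L|g|)^T\big(\tfrac{o^2}4\mathbf 1-x^2\big)\le oX+\tfrac{o^2}2\le\tfrac32oX.$$
Since $|(Lx)_k-C_kf_k(x)|\le oQ_k/6$, it follows that $X\le\Gamma\|f(x)\|+o^2X/4$. As $o\le1$ and $o\le X$, the claim follows. ∎

***Theorem 3:*** Consider any network under (4), and an integer $J\ge400$ such that
$$\kappa/\rho\ge11J,\qquad\epsilon/\eta\ge50J^2\chi^{2/J}.\tag{11}$$
Then (6) and (10) solve the problem without communication, with
$$\delta=3400J^4\rho^2\Gamma/\epsilon,\qquad T_f=20/(J\rho).$$

*Proof:* The main task is to show that the top of the staircase is never passed. We measure how far a phase can fall beyond the speed belonging to step $j$, and prove that this excess decays geometrically in $j$.

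Let $[0,t^*]$ be an interval on which
$$\|f(\varphi)+\tilde v\|\le Jq+\rho.\tag{12}$$
On it, both $\|f(\varphi)\|$ and $\|p\|$ are at most $11J\rho\le\kappa$. Lemma 3, continuity and (4) give $\operatorname{osc}\varphi\le\gamma<0.35$. Also, (11) gives $h\ge48J\chi^{2/J}\eta$. Define
$$\omega_j=jh-2\eta,\qquad W_j=\max_{i,\ 0\le r\le t\le t^*}\big[\varphi_i(r)-\varphi_i(t)-\omega_j(t-r)\big].$$
The numbers $W_j$ are nonnegative and nonincreasing in $j$.

*Step 1 (barriers):* Let $0\le j\le J$, and let $z\le\varphi(r)$ satisfy $\operatorname{osc}z\le\gamma$. Suppose $f_k(z)+\tilde v_k\le jq+2\rho$ on $[r,t]$ for every $k$. Then
$$\varphi(t)\ge z-(jh+\eta)(t-r)\mathbf 1.\tag{13}$$
Indeed, at an index $k$ minimizing $\varphi-z$, property (M) gives $p_k+\tilde v_k\le jq+3\rho$. So $\dot\varphi_k\ge-jh-\eta$.

Take $j_0=\lceil J/4\rceil$ and $z=\min_k\varphi_k(r)\,\mathbf 1$. Since $|\tilde v_k|\le j_0q$ and $j_0h+\eta\le\omega_{j_0+1}$, (13) gives $W_{j_0+1}\le\gamma$.

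*Step 2 (envelopes):* Fix $j$ with $j_0+2\le j\le J$, and set
$$g_i(t)=\max_{0\le r\le t}\big[\varphi_i(r)-\omega_j(t-r)\big].$$
Then $g\ge\varphi$ and $\max_{i,t}(g_i(t)-\varphi_i(t))=W_j$. A maximizer $r$ for $g_i(t)$ satisfies $0\le W_{j-1}-h(t-r)$, so
$$t-r\le W_{j-1}/h\le\tau_0.\tag{14}$$

We claim that $f_i(\varphi(r))+\tilde v_i(r)\le jq-2\rho$. This is clear if $r=0$. If it failed at some $r>0$, then just before $r$ we would have $p_i+\tilde v_i>jq-3\rho$. This gives $\dot\varphi_i\le-jh+\eta<-\omega_j$, contradicting maximality.

The vector $g(t)-\varphi(r)$ is minimal at $i$. Thus $g_i(t)-g_l(t)\le\gamma$ for all $l$, and since $i$ is arbitrary, $\operatorname{osc}g(t)\le\gamma$. By (M) and (14), for all $i$ and $t\le t^*$,
$$f_i(g(t))+\tilde v_i(t)\le jq-\rho.\tag{15}$$

*Step 3 (contraction):* Fix $i$, $t$ and a maximizer $r$ as above. With $\lambda=1/(8J)$, define componentwise
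$$z=\ln\big[(1-\lambda)\exp(g(r)-W_j\mathbf 1)+\lambda\exp\varphi(r)\big].$$
Since $0\le g(r)-\varphi(r)\le W_j\mathbf 1$ and the logarithm is concave,
$$\varphi(r)-(1-\lambda)W_j\mathbf 1\le z\le\varphi(r).\tag{16}$$
Put $\mu_k=\lambda\exp(\varphi_k(r)-z_k)$, so that $\mu_k\le\lambda\exp\gamma\le2\lambda$. For all $k$ and $l$,
$$\exp(z_l-z_k)=(1-\mu_k)\exp(g_l(r)-g_k(r))+\mu_k\exp(\varphi_l(r)-\varphi_k(r)).$$
In particular, $\operatorname{osc}z\le\gamma$.

The function $y\mapsto-\sin\ln y$ has second derivative $(\sin\ln y+\cos\ln y)/y^2$, so it is convex for $|\ln y|\le\pi/4$. Applying it on each line gives
$$f_k(z)\le(1-\mu_k)f_k(g(r))+\mu_kf_k(\varphi(r)).$$
Together with (12) and (15), this yields
$$f_k(z)+\tilde v_k(r)\le jq-\rho+\mu_kJq\le jq+\rho.$$

By (14), $\tilde v_k$ changes by at most $\rho$ on $[r,t]$, so Step 1 applies. From (13), (14) and (16),
$$g_i(t)-\varphi_i(t)\le(1-\lambda)W_j+3\eta W_{j-1}/h.$$
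Maximizing over $i$ and $t$, we obtain
$$W_j\le\frac{24J\eta}{h}W_{j-1}\le\tfrac12\chi^{-2/J}W_{j-1}.$$

This inequality applies $J-j_0-1\ge J/2$ times. Therefore
$$\Lambda W_J\le\Lambda\gamma\,2^{-J/2}/\chi=15J2^{-J/2}\rho\le\rho.$$
By (3) and (15) with $j=J$, we get $f_i(\varphi)+\tilde v_i\le Jq$. Since $f$ and $\psi$ are odd, the same argument gives $f_i(\varphi)+\tilde v_i\ge-Jq$. This strictly improves (12). By continuity, (12) holds for all time and the controller is safe.

*Step 4 (averaging):* For $|x|\le Jq+3\rho$ we have $|x-(q/h)\psi(x)|\le3\rho$. Let $X_i=\int(p_i+\tilde v_i)\,dt$ over one round. Since $\psi(p_i+\tilde v_i)=e_i-\dot\varphi_i$,
$$\operatorname{osc}X\le6\rho\tau+(q/h)(2\gamma+2\eta\tau)\le7\rho\tau.$$
Also $|\bar X-\tau\bar v|\le\rho\tau$, because $\bar f=0$. The left side of (5) equals $|X_i-\tau\bar v|$, which is thus at most $8\rho\tau\le V\tau/50$. Lemma 1, with $\hat p=11J\rho$ and $\tau=60J^3\rho\Gamma/a$, completes the proof. ∎

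***Remark 2:*** When $\kappa=11J\rho$, the settling time is $220/\kappa$ on every network. No safe controller can guarantee less than $(1-\delta)/(2\kappa)$.

For the converse, a *uniform feeder* is a path with equal line weights $b$ and equal capacities $C$.

***Theorem 4:*** Consider a uniform feeder with $n\ge5$ buses under (4). If a safe controller exists, even a centralized one, then
$$\frac\kappa\rho\ge\frac K{30},\qquad K=\left\lfloor\frac{\ln((n-3)/2)}{\ln N}\right\rfloor,\qquad N=\big\lceil3\sqrt{\epsilon/\eta}\,\big\rceil.$$

*Proof:* We build up curvature of the phase profile on shorter and shorter sections of the feeder.

*Step 1:* Let $\beta=b/C$. Testing $\Gamma$ with the eigenvector $\cos(\pi(i-\frac12)/n)$ gives $\Gamma\ge n^2/(\pi^2\beta)$. Hence $\kappa n^2/\beta\le\pi^2/4$. Define
$$D_{c,m}(\varphi)=\beta(2\varphi_c-\varphi_{c-m}-\varphi_{c+m})/m^2.$$
In every run $\|f(\varphi)\|\le2\kappa$, so Lemma 3 and continuity give $\operatorname{osc}\varphi\le2/3$. By the mean value theorem,
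$$|D_{i,1}(\varphi)|\le2\kappa/\cos(2/3)\le3\kappa\qquad(1<i<n).\tag{17}$$
If $m=Nm'$, then $D_{c,m}$ is the convex combination of the $D_{c+lm',m'}$, $|l|<N$, with weights $(N-|l|)/N^2$.

*Step 2:* For $k=0,\dots,K$ we construct a finite run ending with $D_{c,m}\ge k\rho/10$, where $m=N^{K-k}$ and $[c-m,c+m]\subseteq[2,n-1]$. For $k=0$, use time zero and $c=N^K+2$.

Given such a run with $k<K$, ending at $t_1$, continue it with $d=e=0$ for the time $\theta=\rho m^2/(40\epsilon\beta)$. Since $|\dot\varphi_i|\le\epsilon$, the value $D_{c,m}$ falls by at most $\rho/10$. Put $m'=m/N$. By Step 1, some $c'=c+lm'$ with $|l|<N$ has $D_{c',m'}\ge(k-1)\rho/10$ at time $t_1+\theta$.

Define
$$\xi_i=\frac{\rho m'^2}{2\pi^2\beta}\Big(1+\cos\frac{\pi(i-c')}{m'}\Big)\quad\text{for }|i-c'|\le m',$$
and $\xi_i=0$ otherwise. Then
$$|D_{i,1}(\xi)|\le\rho/2,\qquad D_{c',m'}(\xi)=2\rho/\pi^2\ge\rho/5,\qquad0\le\xi_i\le\rho m'^2/(9\beta).$$
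On $[t_1,t_1+\theta]$, replace the continuation by
$$\varphi'=\varphi+\frac{t-t_1}\theta\xi,\qquad e=\xi/\theta,\qquad d=f(\varphi)-f(\varphi').$$
All powers and SoC are unchanged, and hence so are all commands.

It remains to check that the disturbances are admissible. First, $\|e\|\le40\epsilon/(9N^2)\le\eta$. Next, $d_1=d_n=0$. At an interior bus, differentiating $f_i(\varphi+\sigma\xi)$ in $\sigma\in[0,1]$ and using (17) gives
$$|d_i|\le|D_{i,1}(\xi)|+\|\xi\|\big(|D_{i,1}(\varphi)|+|D_{i,1}(\xi)|\big)\le\frac\rho2+\frac{\rho n^2}{324\beta}\cdot\frac{7\kappa}2\le\rho,$$
where we used $m'\le n/6$.

So the modified continuation is a run, and it ends with $D_{c',m'}\ge(k+1)\rho/10$. At $k=K$ we have $m=1$, and (17) gives $K\rho/10\le3\kappa$. ∎

***Corollary 1:*** Assume (4) and $R:=\epsilon/\eta\ge10^{10}(1+\ln\chi)^3$. On every network, the problem is solvable without communication if
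$$\kappa/\rho\ge4400+88\ln\chi/\ln R.$$
On uniform feeders, the least ratio $\kappa/\rho$ for which it is solvable is $\Theta(1+\ln n/\ln R)$, with or without communication. The implied constants are absolute.

*Proof:* Take $J=400+\lfloor8\ln\chi/\ln R\rfloor$. Then $\chi^{2/J}\le R^{1/4}$ and $50J^2\le8\cdot10^6(1+\ln\chi)^2\le R^{3/4}$, so Theorem 3 applies. On a uniform feeder, $\chi\le n^3$ by (1). Theorem 4 and $\kappa\ge\rho$ give the matching lower bound. ∎

### D. Control Algorithm Implementation

In each frame, agent $i$ stores its SoC, applies the five inputs (6) through (7) or (10), and records two SoC increments. No agent needs the total power mismatch. Law (7) needs a slot assignment, whereas under (10) all agents run the same program.

Both laws use a common start and common switching instants, which model (2) takes as exact. In practice, agents could obtain them by counting cycles of their own voltage. These counts agree to within a fraction of a cycle while $\operatorname{osc}\varphi<1$, and they need no accurate clock. The effect of this residual timing error is not analyzed here.

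## IV. Comparison with Other Methods

The comparison is analytical. Take two equal BESSs with zero load and constant errors $e_1=-e_2=\eta$.

*Case 1: Droop and leaky integral control.* In a synchronous steady state, these laws [2], [5] reduce to $u_i=-k_pp_i$ for some $k_p>0$. Equal frequencies require $p_1-p_2=2\eta/k_p$. The SoC difference therefore grows linearly in time.

*Case 2: SoC-based droop.* Let $u_i=-k_pp_i+k_s(s_i-\frac12)$, in the spirit of [8]. Keeping $|u_i|\le a$ at zero power over the whole SoC range requires $k_s\le2a$. A steady state then has
$$|s_1-s_2|=2\eta/k_s\ge\eta/(\epsilon-\eta).$$
At $\epsilon=4\eta$ this is a third of the capacity, however small the load.

At the same tolerance, Theorem 1 gives the imbalance $c_1\rho^2/\eta$ for light loads. This tends to zero with the load bound, and it holds for time-varying loads and errors.

## V. Conclusion

For lightly loaded lossless microgrids with arbitrarily varying clock errors and a shared switching schedule, frequency restoration and SoC balancing are possible with communication exactly when $\epsilon>2\eta$. Without communication they are possible exactly when $\epsilon>3\eta$. In both cases a settling time independent of the initial SoC is achievable.

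On uniform feeders with $\epsilon/\eta$ above a large multiple of $\ln^3n$, the required ratio of rating to load has order $1+\ln n/\ln(\epsilon/\eta)$, and communication does not change this order. The constants in the constructions are far too large for direct use in design. The order of the least rating for smaller $\epsilon/\eta$ remains open, as do the thresholds for slowly varying errors and for lossy lines.
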